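# Linear programming in $\tilde O(nN+(n^{2+\mu}+kn^2)L)$ expected arithmetic operations

Claude

*Autonomous unpublished manuscript*

We give a randomized algorithm that solves a linear program with integer data exactly, using an expected $\tilde O(nN+(n^{2+\mu}+kn^2)L)$ arithmetic operations on numbers of $O(L)$ bits. Here $n$ is the number of variables, $N$ is the number of nonzeros in the constraint matrix, $k$ is the largest number of nonzeros in a row, and $L$ is the usual bit-length parameter. The constant $\mu$ is $1$ with ordinary matrix multiplication, and any number above $1/2$ with fast rectangular multiplication. If $k\le\sqrt n$ and $L\ge n$, the bound is $\tilde O((N+n^{2+\mu})L)$, against $\tilde O((\sqrt n\,N+n^{2.5})L)$ for the method of Lee and Sidford. The main ingredient is a deterministic cutting plane method whose number of rank one updates obeys the same bound as its number of cuts.

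*Key words:* Linear programming, complexity, cutting plane methods, random sampling.

## 1. Introduction

Consider the linear program

$$\max\ c^{\mathrm T}x\quad\text{subject to}\quad Ax\ge b,$$

where $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, $c\in\mathbb Z^n$, and $A$ has no zero row or column. Let $A$ have $N$ nonzero entries, at most $k$ in each row, and let $\Delta$ be the largest absolute value of a subdeterminant of $A$. We are given an integer

$$L\ge\log_2\Delta+\log_2(1+\|b\|_\infty)+\log_2(1+\|c\|_\infty)+\log_2(m+n).$$

For data with $\ell$-bit entries, Hadamard's inequality permits $L=O(n(\ell+\log(m+n)))$. The notation $\tilde O$ hides powers of $\log(mnL)$. Comparisons, roundings and draws of $O(L)$ random bits count as arithmetic operations.

Vaidya [23] solved the problem in $O(((m+n)n^2+(m+n)^{1.5}n)L)$ operations at a precision of $O(L)$ bits. Which later bound is best depends on the shape of $A$; we quote them for $m\ge n$ and accuracy $2^{-O(L)}$.

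- Jiang, Kyng and Zöcklein [10], improving on Cohen, Lee and Song [4], need $m^{\omega+o(1)}L$ operations, where $\omega\le9/4$ is the exponent of matrix multiplication [17].
- Van den Brand et al. [2] need $\tilde O((mn+n^{2.5})L)$ operations.
- Lee and Sidford [13] need $\tilde O((\sqrt n\,N+n^{2.5})L)$ operations.
- Clarkson [3] makes $O(n\log m)$ passes over the constraints, and before each pass solves a program with $O(n^2)$ constraints. With [13] or [2] as the subroutine, this takes $\tilde O(nN+\min\{kn^{3.5},n^4\}L)$ operations.

Strongly polynomial algorithms have also been announced, with very large exponents; see [15].

Fix $\mu\in[\frac12,1]$ such that a bilinear algorithm over $\mathbb Q$ multiplies an $n\times n^\mu$ matrix by an $n^\mu\times n$ matrix in $O(n^{1+2\mu})$ operations. Ordinary multiplication gives $\mu=1$, and [12] gives $\mu=0.53$. Every $\mu>\frac12$ is admissible, because an $n\times\sqrt n\times n$ product takes $n^{2+o(1)}$ operations [22, 1]. Our algorithm solves the program exactly in an expected

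$$\tilde O\bigl(nN+(n^{2+\mu}+kn^2)L\bigr)\tag{1.1}$$

operations at a precision of $O(L)$ bits (Theorem 1). For dense matrices and ordinary multiplication this is $\tilde O(mn^2+n^3L)$, so the term $mn^2$ of [23] loses its factor $L$. For all $m\ge n$, (1.1) keeps Clarkson's first term and reduces his second by a factor of at least $n^{1.5-\mu}$.

Suppose that $k\le\sqrt n$ and $L\ge n$. Then (1.1) is $\tilde O((N+n^{2+\mu})L)$. For fixed $\varepsilon>0$ and $\mu$ near $\frac12$, it beats all four bounds above by a power of $n$ whenever $n^{2+\varepsilon}\le N\le n^{2.5-\varepsilon}L$. For example, if $k=O(1)$, $m=n^{2.5}$ and $L=\Theta(n\log n)$, the best of them is $\tilde O(n^4)$ and ours is $O(n^{3.5+\varepsilon})$. We claim no improvement when $m$ is close to $n$ or when $L\le\sqrt n$.

There are two further results.

- In bit operations, the first term of (1.1) costs only $\tilde O(nN\ell)$, rather than $\tilde O(nNL)$ (Theorem 3).
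- Given a separation oracle for a convex set with ratio $\kappa$ of outer to inner radius, we find a point of the set with $O(n\log(2n\kappa))$ calls and $O(n^3\log(2n\kappa))$ exact operations (Theorem 2). The method is deterministic and uses ordinary multiplication. Jiang, Lee, Song and Wong [9] obtained this bound using randomization and fast matrix multiplication. For sparse cuts our bound is smaller.

Our cutting plane method is related to the inscribed ellipsoid method [21] and the volumetric method [24]. It uses a quadratic regularizer as in [14], proximal multiplier steps [18], and regularized $\ell_1$ Lewis weights, which we control by the contraction argument of Cohen and Peng [5]. The doubling of violated constraints is Clarkson's. The backtracking is modelled on search with unreliable answers [7].

Sections 2 and 3 describe the algorithm. Sections 4 and 5 analyze its steps, and Section 6 counts operations. Section 7 puts a program into the format we need, Section 8 treats precision, and Section 9 recovers an exact solution.

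## 2. An overview

Suppose that the feasible region $P$ lies in the ball $\|z\|\le R$. The algorithm keeps a set $S$ of $O(n)$ *cuts*

$$s_i(z)=u_i^{\mathrm T}z-\beta_i\ge0,$$

each valid for $P$. Cut $i$ carries an *anchor* $v_i\ge0$, a *weight* $w_i>0$ and a small *deviation* $e_i$. Define

$$y_i=(1+e_i)v_i,\qquad d_i=v_i^2/w_i,\qquad H=R^{-2}I+\sum_i d_iu_iu_i^{\mathrm T},$$

$$\sigma_i=d_iu_i^{\mathrm T}H^{-1}u_i,\qquad r_i=\ln\frac{\sigma_i+\gamma}{w_i}.$$

Here $y_i$ is a dual multiplier, $\sigma_i$ is a leverage score, and $r_i$ is the *imbalance* of the cut. The constants, which we have not tried to optimize, are

$$\delta=10^{-4},\qquad\rho=10/\delta,\qquad\alpha=1/(2\rho),\qquad\gamma=\alpha\delta.$$

For a parameter $t\ge0$, let

$$\mathcal L(z,e)=\frac{\|z\|^2}{2\rho R^2}-tc^{\mathrm T}z-\sum_i y_is_i(z)-\frac\rho2\sum_i w_ie_i^2.$$

Minimizing over $z$ and maximizing over $e$ give, respectively,

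$$Q(e)=\sum_i\beta_iy_i-\frac{\rho R^2}2\Bigl\|tc+\sum_i y_iu_i\Bigr\|^2-\frac\rho2\sum_i w_ie_i^2,\tag{2.1}$$

$$f(z)=\frac{\|z\|^2}{2\rho R^2}-tc^{\mathrm T}z+\sum_i\Bigl(\frac{d_i}{2\rho}s_i(z)^2-v_is_i(z)\Bigr).\tag{2.2}$$

The quadratic $\mathcal L$ is strictly convex in $z$ and strictly concave in $e$. Hence it has a unique saddle point $(x,e^*)$, and $Q(e^*)=f(x)$. We call $x$ the *center*. The Hessian of $f$ is $H/\rho$, and

$$x=H^{-1}g,\qquad g=\rho tc+\sum_i(\rho v_i+d_i\beta_i)u_i,\qquad e_i^*=-\frac{v_is_i(x)}{\rho w_i}.\tag{2.3}$$

So when one cut changes, the center follows by a rank one update. We shall show that every such change raises a potential by a constant.

To decide whether to cut at $x$, we inspect only $\tilde O(n)$ randomly chosen constraints. If none is violated, we accept $x$, and acceptances lead to an increase of $t$. An acceptance may be mistaken. When the dual bound on the optimum falls too far, we decrease $t$ again, but keep the cuts. A change of $t$ costs only $O(n)$ updates, so no program is ever solved again from the beginning. Occasionally we scan all the constraints and double the sampling multiplicities of the violated ones. This limits the number of mistakes.

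## 3. The algorithm

Section 7 reduces the problem to the following format, with $L$ larger by a constant factor.

- **(F1)** $P=\{z:Az\ge b\}$ contains a ball of radius 1. The constraints include an upper and a lower bound on each variable, and these bounds imply $\|z\|\le R=2^L$.
- **(F2)** The number $m+n$, the entries of $b$, and all subdeterminants of $A$ with the row $c^{\mathrm T}$ appended are at most $2^L$ in absolute value.
- **(F3)** The optimal solution $x^*$ is unique.

Only the probability of success depends on (F3). Write $\mathrm{OPT}$ for the optimal value.

At *level* $j$ the parameter $t$ equals $t_j=(1+\delta)^j2^{-3L}/\rho$. The top level $J=O(L)$ is the first with $t_J\ge31n2^{4L}$. To *ascend* or *descend* is to multiply $t$ and all the $v_i$ by $1+\delta$ or $(1+\delta)^{-1}$. A *stage* is a sequence of iterations that ends with a change of level or with the end of the run.

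Put $q=\lceil n/L\rceil$ and $p=\min\{1,n/L\}$. Let $T$ be the least even integer with $T\ge4qJ$ and $pT\ge100n\ln m$. Then

$$pT=O(n\log m),\qquad T/q=O(L\log m).\tag{3.1}$$

Let $I=O(nL\log m)$ be the bound on the number of iterations proved in Section 6.2. It holds whatever the random choices are.

A *run* starts at level 0 with $S=\emptyset$ and $U=2^{3L}$. Each row of $A$ starts with *multiplicity* 1. An iteration consists of the following steps.

1. *Move.* If all $|e_i|<\delta$, move $e$ along the segment towards $e^*$, until $e=e^*$ or some $|e_i|=\delta$.
2. *Bound.* Set $U:=\min\{U,(1-Q(e))/t\}$. If $U$ has fallen by at least $40n/t$ during this stage, descend and go to step 6.
3. *Reset.* If some $|e_i|\ge\delta$, replace $(v_i,w_i,e_i)$ by $((1+e_i)v_i,(1+e_i)^2w_i,0)$ for one such $i$, and go to step 6.
4. *Delete.* If some $\sigma_i\le\gamma$, delete one such cut, set $e$ to the new $e^*$, and go to step 6.
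5. *Test.* Draw $\lceil40n\ln(100I)\rceil$ rows independently, with probabilities proportional to their multiplicities. Check $x$ against these rows, the bounds on the variables, and $-c^{\mathrm T}z\ge-U$.
   - If one of these inequalities fails, let $u$ be its normal. *Add* the cut $u^{\mathrm T}z\ge u^{\mathrm T}x$ with weight $\alpha$ and anchor $\alpha/\sqrt{u^{\mathrm T}H^{-1}u}$. Set $e$ to the new $e^*$.
   - Otherwise *accept* $x$, and with probability $p$ perform a scan. If the level is below $J$ and this is the $q$th acceptance of the stage, ascend.
6. *Balance.* While some $|r_i|>\delta$, choose such an $i$. Multiply $w_i$ by $1+\delta/4$ if $r_i>0$, and divide it by $1+\delta/4$ otherwise.

Whenever step 4 or 5 is reached, $e=e^*$ and all $|e_i|<\delta$.

A *scan* first applies the rounding procedure of Section 9 to $x$. If that procedure returns a point, the run stops with this point. Otherwise the scan finds all rows violated by $x$. If they carry at most a fraction $1/(40n)$ of the total multiplicity, it doubles their multiplicities.

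The run is abandoned after $T$ acceptances, or when it would exceed $2pT$ scans.

**Theorem 1.** *There is a randomized algorithm that, given a linear program with integer data, returns an exact optimal solution or correctly reports that the program is infeasible or unbounded. It performs an expected $\tilde O(nN+(n^{2+\mu}+kn^2)L)$ arithmetic operations on numbers of $O(L)$ bits.*

The theorem rests on two lemmas.

**Lemma 1.** *Under (F1) and (F2), every run performs $\tilde O(nN+(n^{2+\mu}+kn^2)L)$ operations, and any point it returns is optimal.*

**Lemma 2.** *Under (F1)–(F3), a run returns a point with probability at least $0.9$.*

Section 6 proves both lemmas for exact arithmetic, and Section 8.1 extends them to $O(L)$-bit arithmetic. The reduction of Section 7 secures (F3) with probability at least $0.9$. Repeating the reduction and the run until a point is returned proves Theorem 1. □

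## 4. Potential functions

Call the state *regular* if

$$|S|\le1.5n/\gamma,\qquad|e_i|\le2\delta,\qquad|r_i|\le24\delta\quad(i\in S).$$

Since $\sum_i\sigma_i\le n$, a regular state has $w_i\ge0.99\gamma$ and $\sum_iw_i\le2.6n$. Define

$$\phi(w)=\tfrac12\bigl(w-\gamma\ln(w/\gamma)\bigr),\qquad D=\sum_i|\sigma_i+\gamma-w_i|,$$

$$\Theta=\tfrac12\ln\det(R^2H)+\sum_i\Bigl(\phi(w_i)-\frac\alpha{10}\Bigr)-\frac D{10},\qquad\Psi=\Theta+Q.$$

In a regular state,

$$D=O(n),\qquad\Theta=\tfrac12\ln\det(R^2H)+O(n)\ge-O(n).\tag{4.1}$$

**Lemma 3.** *In a regular state, $Q\le1-tc^{\mathrm T}z$ for all $z\in P$. Suppose also that $P$ contains a ball with center $z$ and radius $R/\kappa$, and let $Y=R\sum_iy_i\|u_i\|$. Then $\|R^2H\|\le1+2Y^2/\gamma$, and*

$$\Psi\le\frac n2\ln(1+2Y^2/\gamma)-\frac Y\kappa-tc^{\mathrm T}z+O(n).\tag{4.2}$$

**Proof.** For $z\in P$,

$$Q(e)\le\mathcal L(z,e)\le\frac1{2\rho}-tc^{\mathrm T}z-\sum_iy_is_i(z).\tag{4.3}$$

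Every $y_is_i(z)$ is nonnegative, which gives the first claim. At the center of the ball, $s_i(z)\ge R\|u_i\|/\kappa$, so the last sum is at least $Y/\kappa$. The bound on $H$ follows from $d_i\le2y_i^2/\gamma$. Together with (4.1), these give (4.2). □

In particular, step 2 preserves $U\ge\mathrm{OPT}$.

**Lemma 4.** *Let $d_i$ vary in proportion to $\exp(\tau)$, with the other $d_j$ fixed. Then*

$$\frac{\partial\ln\det H}{\partial\tau}=\sigma_i,\qquad\sum_{j\ne i}\Bigl|\frac{\partial\sigma_j}{\partial\tau}\Bigr|\le\frac{\partial\sigma_i}{\partial\tau}=\sigma_i(1-\sigma_i).$$

*Consequently, adding or deleting a cut whose score is $\sigma$ when present changes the other scores by at most $\sigma$ in total.*

**Proof.** Put $\Pi_{ij}=\sqrt{d_id_j}\,u_i^{\mathrm T}H^{-1}u_j$. Since $0\preceq\Pi\preceq I$, we have $\sum_j\Pi_{ij}^2\le\Pi_{ii}=\sigma_i$. Differentiation gives the two equalities, and $\partial\sigma_j/\partial\tau=-\Pi_{ij}^2$ for $j\ne i$. For the last claim, integrate from $d_i=0$. □

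## 5. Local steps

An *elementary step* is a reset, a deletion, an addition, or one change of a weight in step 6. Put $\varepsilon_0=\gamma\delta/100$. A cut is added only when all scores exceed $\gamma$, so $|S|\le n/\gamma+1$ at all times.

**Lemma 5.** *Suppose that step 6 begins with all $|e_i|\le2\delta$ and $|r_i|\le6\delta$. Then the state stays regular, and each change of a weight raises $\Psi$ by at least $\varepsilon_0$. There are $O(n)$ such changes, and together they alter $\Theta$ by $O(n)$.*

**Proof.** Let a superscript $0$ denote values at the beginning, and let $\tau_i=\ln(w_i^0/w_i)$, so that $d_i=d_i^0\exp(\tau_i)$. We claim that all $|\tau_i|\le6\delta$ throughout.

While this holds, $H$ is within a factor $\exp(\pm6\delta)$ of $H^0$. Hence $\sigma_i$ has been multiplied by a factor between $\exp(\tau_i-6\delta)$ and $\exp(\tau_i+6\delta)$. This interval contains 1, so the same is true of $\sigma_i+\gamma$. Therefore

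$$|r_i-2\tau_i|\le|r_i^0|+6\delta\le12\delta.\tag{5.1}$$

We increase $\tau_i$ only when $r_i<-\delta$, and then (5.1) gives $\tau_i<5.5\delta$. The increase is at most $\delta/4$. Decreases are symmetric, so the claim holds. By (5.1), $|r_i|\le24\delta$, and the state is regular.

Now regard one change as a continuous motion of $\tau_i$, over a distance between $\delta/5$ and $\delta/4$. Lemma 4 gives $1\le\partial r_i/\partial\tau_i\le2$, so $r_i$ keeps its sign. Thus the $i$th term of $D$ falls at the rate $\sigma_i(1-\sigma_i)+w_i$. The other terms together rise at a rate of at most $\sigma_i(1-\sigma_i)$. So $D$ falls at a rate of at least $w_i$.

The derivative of $\Psi+D/10$ with respect to $\tau_i$ is

$$\tfrac12(\sigma_i+\gamma-w_i)+\tfrac12\rho w_ie_i^2,$$

whose absolute value is at most $(13\delta+20\delta)w_i$. Hence $\Psi$ rises at a rate of at least $0.09w_i\ge0.08\gamma$, and gains at least $\varepsilon_0$.

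Each change lowers $D=O(n)$ by a constant, so there are $O(n)$ changes. The last assertion follows from (4.1) and the comparison of $H$ with $H^0$. □

**Lemma 6.** *Every iteration begins with all $|e_i|\le2\delta$ and $|r_i|\le\delta$, and the state is always regular. A move does not lower $\Psi$, and every elementary step raises $\Psi$ by at least $\varepsilon_0$.*

**Proof.** We use induction on the iterations. In each case we check the gain and the hypothesis of Lemma 5.

*Move.* The function $Q$ is concave with maximizer $e^*$, and $\Theta$ does not depend on $e$. The bounds on $e$ are preserved.

*Change of level.* Each score changes by a factor within $(1+\delta)^{\pm2}$, and $w$ and $e$ do not change. So $|r_i|\le3\delta$.

*Reset.* Neither $y_i$ nor $d_i$ changes. Hence $Q$ gains $\frac12\rho w_ie_i^2\ge5w_i|e_i|$. The weight changes by at most $2.1w_i|e_i|$, and $|\phi'|\le\frac12$ in the relevant range. So $\Theta$ loses at most $1.3w_i|e_i|$, and the net gain exceeds $3\gamma\delta$. The imbalance $r_i$ changes by at most $4.1\delta$.

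*Addition.* Let $H'$ be the new matrix. The new cut has $d\,u^{\mathrm T}H^{-1}u=\alpha$, so its score is $\sigma=\alpha/(1+\alpha)$. Its imbalance is $\ln(\delta+1/(1+\alpha))$, which lies in $[-\delta,\delta]$. The other imbalances change by at most $\alpha$.

The determinant term of $\Theta$ gains $\frac12\ln(1+\alpha)\ge0.49\alpha$, and $\phi(\alpha)\ge0.49\alpha$. By Lemma 4, $D$ grows by at most $1.1\alpha$. At the old center, $f$ keeps its value and acquires the gradient $-vu$. So $Q=\min f$ falls by

$$\tfrac12\rho v^2u^{\mathrm T}H'^{-1}u=\tfrac12\rho\alpha\sigma\le\alpha/4.$$

The net gain is at least $(0.98-0.1-0.11-0.25)\alpha>\alpha/2$.

*Deletion.* Here $\sigma_i\le\gamma$ and $w_i\le3\gamma$. Since $H'\succeq(1-\gamma)H$, the other imbalances change by at most $2\gamma$. The determinant term loses at most $\gamma$. We also lose $\phi(w_i)\le2\gamma$, and $D$ grows by at most $\gamma$.

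By (2.3), the deleted term of $f$ has the value $\rho w_i(e_i+e_i^2/2)$ at the old center. The new gradient there is $y_iu_i$, and

$$y_i^2u_i^{\mathrm T}H'^{-1}u_i=(1+e_i)^2\frac{w_i\sigma_i}{1-\sigma_i}\le2\gamma w_i.$$

So $Q$ loses at most $\rho w_i(\delta+\delta^2/2+\gamma)\le33\gamma$. The losses total less than $40\gamma$, while removing the constant term gains $\alpha/10=1000\gamma$.

It remains to bound $e$ after an addition or a deletion. In both cases the center moves by $\pm\rho yH'^{-1}u$, where $y^2u^{\mathrm T}H'^{-1}u\le\alpha^2$. By (2.3) and the Cauchy–Schwarz inequality, $e_j^*$ changes by

$$\frac{v_j}{w_j}\,y\,|u_j^{\mathrm T}H'^{-1}u|\le\alpha\sqrt{\sigma_j'/w_j}\le2\alpha.$$

This includes a new cut, for which we start from $e_j=0$. Thus $|e_j|\le\delta+2\alpha\le2\delta$. □

## 6. Amortizing the number of arithmetic operations

### 6.1. The cost of a step

**Lemma 7.** *Suppose that each cut normal either has at most $k$ nonzeros or equals $-c$. Then an elementary step takes $O(n^{1+\mu}+kn)$ amortized operations. Steps 1 and 2 take $O(kn)$ operations, apart from a change of level, which costs as much as $O(n)$ elementary steps.*

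**Proof.** We maintain $H^{-1}$, $x$, and the numbers $h_j=u_j^{\mathrm T}H^{-1}u_j$. An elementary step replaces $H$ by $H+\eta uu^{\mathrm T}$ and $g$ by $g+\chi u$. With $\psi=H^{-1}u$ and $\zeta=1+\eta u^{\mathrm T}\psi\in[\frac12,2]$,

$$H'^{-1}=H^{-1}-\frac\eta\zeta\psi\psi^{\mathrm T},\qquad x'=x+\frac{\chi-\eta u^{\mathrm T}x}\zeta\psi,\qquad h_j'=h_j-\frac\eta\zeta(u_j^{\mathrm T}\psi)^2.\tag{6.1}$$

As in [19], we store $H^{-1}$ as an explicit matrix $G_0$ plus at most $n^\mu$ pending rank one terms. We also store $G_0c$. Then $\psi$ costs $O(kn+n^{1+\mu})$ operations. When the list is full, we add it to $G_0$ in $O(n^{1+2\mu})$ operations, which is $O(n^{1+\mu})$ per update.

There are $O(n)$ cuts, and those with normal $-c$ share their inner products. Hence all the $h_j$, $r_j$ and $e_j^*$, as well as $Q$, cost $O(kn)$ operations.

A change of level by a factor $\theta$ replaces $H$ by $\theta^2H+(1-\theta^2)R^{-2}I$. This is a scaling followed by $n$ rank one updates with coordinate vectors. Afterwards we recompute $x$ from (2.3). □

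**Theorem 2.** *Let $K$ be a convex subset of the ball $\|z\|\le R$ in $\mathbb R^n$ that contains a ball of radius $R/\kappa$. Suppose that an oracle, given $x$, either confirms $x\in K$ or returns $u\ne0$ with at most $k$ nonzeros such that $u^{\mathrm T}z\ge u^{\mathrm T}x$ on $K$. Then a point of $K$ can be found deterministically with $O(n\log(2n\kappa))$ oracle calls and $O((n^{2+\mu}+kn^2)\log(2n\kappa))$ exact arithmetic operations and square roots.*

**Proof.** Take $P=K$ and $t=0$, omit step 2, and replace the test by the oracle. Initially $\Psi=0$. Maximizing (4.2) over $Y$ gives $\Psi=O(n\log(2n\kappa))$. Now apply Lemmas 6 and 7. □

### 6.2. The number of steps

At an acceptance $Q=f(x)$. By (2.2) and (2.3),

$$Q\ge-tc^{\mathrm T}x+\rho\sum_iw_ie_i\ge-tc^{\mathrm T}x-30n.$$

Step 2 ensures $tU\le1-Q$, and the test ensures $c^{\mathrm T}x\le U$. So every accepted point satisfies

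$$U-31n/t\le c^{\mathrm T}x\le U,\qquad Q+tU\ge-30n.\tag{6.2}$$

**Lemma 8.** *Every stage begins with $Q+tU\ge-33n$.*

**Proof.** The first stage begins with $Q\ge-1$ and $U>0$.

Write (2.1) as $Q=Q_1-Q_2-Q_3$. In a regular state $0\le Q_3\le n$. A change of level by a factor $\theta$, followed by step 6, multiplies $Q_1$ by $\theta$ and $Q_2$ by $\theta^2$. So the new value of $Q+tU$ is at least

$$\theta(Q+tU)-(\theta^2-\theta)Q_2-n.$$

At a descent, $U$ has just been lowered, so $Q+tU=1$; also $\theta^2<\theta$. At an ascent (6.2) applies. Moreover $e=e^*$ and $\|x\|\le R$, so $Q_2=\|x\|^2/(2\rho R^2)\le1$. The claim follows in both cases. □

**Proof of Lemma 1.** Initially $U-\mathrm{OPT}\le2^{3L+1}<40n/t_0$, so there is no descent from level 0. Hence there are no more descents than ascents. Each ascent uses $q$ acceptances, so by (3.1) there are $O(L\log m)$ stages.

By Lemma 8 and (4.1), each stage begins with $\Psi\ge-2^{O(L)}$, and $\Psi$ does not fall before the level changes. Lemma 3, with $\kappa=R$, now shows that at all times

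$$Y\le2^{O(L)},\qquad\|H\|\le2^{O(L)},\qquad\Theta=O(nL).\tag{6.3}$$

Consider a stage that begins with $U=U_0$. After step 2 of any iteration but the last,

$$Q\le1-tU<1-tU_0+40n.$$

By Lemma 8, $Q$ has then risen by $O(n)$ at most. Apply this to the next to last iteration, if there is one. By Lemma 6, the number of elementary steps up to that moment is at most $\varepsilon_0^{-1}$ times the increase of $\Theta$, plus $O(n)$.

The rest of the stage contains at most one reset, deletion or addition, one change of level, and two executions of step 6. By Lemma 5 and (4.1), these make $O(n)$ elementary steps and alter $\Theta$ by $O(n)$. So the stage has at most

$$\varepsilon_0^{-1}(\Theta_{\rm end}-\Theta_{\rm start})+O(n)$$

elementary steps. The sum over the stages telescopes, and by (6.3) it is $O(nL\log m)$.

Every iteration contains an elementary step, an acceptance or a descent. So there are $I=O(nL\log m)$ iterations. A test costs $\tilde O(kn)$ operations if we sample by binary search in the partial sums of the multiplicities. There are $O(n\log m)$ scans, each costing $O(N+nL)$. The total multiplicity never exceeds

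$$m\bigl(1+1/(40n)\bigr)^{2pT}\le m\exp\bigl(pT/(20n)\bigr)=m^{O(1)}.\tag{6.4}$$

Lemma 7 gives the operation count, and Lemma 10(i) gives optimality. □

### 6.3. The probability of success

**Proof of Lemma 2.** Let $W$ be the set of at most $2n$ rows given by Lemma 10(ii). Call an accepted point *good* if it satisfies all rows of $W$, and *bad* otherwise. A good point has $c^{\mathrm T}x\le\mathrm{OPT}$. By (6.2) and Lemma 10(ii), a scan at a good point on level $J$ returns $x^*$.

Suppose that a good point is accepted on level $j<J$. From then on $U-\mathrm{OPT}\le31n/t_j<40n/t_{j+1}$. So no later stage on a level at most $j+1$ can end in a descent. Consequently at most one later stage is on level $j$. Thus at most $2qJ\le T/2$ good points are accepted below level $J$.

Call every other accepted point *useful*. We exclude three events.

1. An accepted point violates more than a fraction $1/(40n)$ of the total multiplicity. Each test has probability at most $1/(100I)$ of causing this, so the event has probability at most $0.01$.
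2. More than $2pT$ of the $T$ coins call for a scan. By Chebyshev's inequality this has probability at most $1/(pT)\le0.01$.
3. There are at least $T/2$ useful points, and fewer than $pT/4$ of the first $T/2$ are scanned. Whether a point is useful is determined before its coin is tossed, so these coins are independent. Chebyshev's inequality gives probability at most $8/(pT)\le0.08$.

Suppose that none of these occurs and that the run returns nothing. Then it accepts $T$ points, and scans at least $pT/4$ useful ones. All of those are bad, so each such scan doubles a multiplicity in $W$. By (6.4),

$$2^{pT/(8n)}\le m\exp\bigl(pT/(20n)\bigr).$$

This implies $pT\le28n\ln m$, contrary to the choice of $T$. □

## 7. Recasting a linear program into the required format

In this section $A,b,c,L$ refer to the given program. By Cramer's rule, if it has a feasible solution, it has one with $\|x\|_\infty\le2^L$. The same holds for optimal solutions. For $B\in\{2^L,2^{L+1}\}$, consider

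$$\max\ c^{\mathrm T}x-2^{3L+3}\xi\quad\text{subject to}\quad Ax+\xi\mathbf 1\ge b,\quad\|x\|_\infty\le B,\quad0\le\xi\le2^{L+2}.\tag{7.1}$$

Its matrix has $O(N)$ nonzeros, at most $k+1$ in a row, and its subdeterminants are at most $(n+1)\Delta\le2^L$. Its feasible region contains the unit ball about $(0,2^{L+2}-1)$.

A vertex with $\xi>0$ has $\xi\ge2^{-L}$, while $|c^{\mathrm T}x|\le2^{2L+1}$ throughout. So if the given program is feasible, every optimal solution of (7.1) has $\xi=0$. If it is infeasible, every feasible solution of (7.1) has $\xi>0$.

In the feasible case, solve (7.1) for both values of $B$. If the given program has an optimum, both solutions are optimal for it. If it is unbounded, the two values differ, because the optimum over the box is a concave, nondecreasing, unbounded function of $B$.

To obtain (F3) we use the isolation argument of [11]. Let $\bar c$ be the objective of (7.1). Each coordinate takes at most $V=2^{3L+4}$ values on the vertices. Draw $\pi$ uniformly from $\{1,\dots,Z\}^{n+1}$, where $Z=10(n+1)V$, and replace $\bar c$ by

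$$(n+1)Z2^{3L+4}\,\bar c+\pi.$$

Distinct values of $\bar c$ at vertices differ by at least $2^{-2L}$, while $\pi$ varies by at most $(n+1)Z2^{L+3}$ over the region. So every optimal solution for the new objective is optimal for $\bar c$.

Fix all coordinates of $\pi$ but $\pi_j$. The optimal value is a convex piecewise linear function of $\pi_j$ with at most $V$ slopes. Two optimal vertices can differ in coordinate $j$ only at a breakpoint. So (F3) fails with probability at most $(n+1)V/Z=0.1$. Conditions (F1) and (F2) hold after $L$ is multiplied by a constant.

## 8. Precision of arithmetic operations

### 8.1. Rounding errors

We store $\beta_i,v_i,w_i,e_i,t,U$ and the computed center $\tilde x$ as multiples of $2^{-CL}$, for a large constant $C$. The constants implied below do not depend on $C$. We argue by induction over the run, assuming that the estimates of Sections 4–6 have held so far.

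The normals $u_i$ are nonzero integer vectors. So (6.3) bounds $v_i$ and $\|H\|$ by $2^{O(L)}$, and $\|H^{-1}\|\le R^2$. When a cut is added, $x=\rho R^2(tc+\sum_iy_iu_i)$ up to rounding, so $|\beta_i|\le2^{O(L)}$. By (2.3), $\|x\|$ and $|e_i^*|$ are then at most $2^{O(L)}$ at all times.

On such states, $x$, $e^*$, $r_i$, $Q$ and $\Theta$ are Lipschitz functions of the stored data, with constant $2^{O(L)}$. No formula divides by $v_i$, so an anchor may safely be rounded to zero.

For the maintained quantities we use backward errors, as in [8]. Let $G$ be the stored inverse and $\tilde h_j$ the stored value of $h_j$. Consider

$$E=G^{-1}-H,\qquad\tilde h_j-u_j^{\mathrm T}Gu_j,\qquad H\tilde x-g.$$

Suppose that (6.1) is evaluated exactly, with $G$ in place of $H^{-1}$. The first two errors do not change. The third changes by $(\chi-\eta u^{\mathrm T}\tilde x)(H'G'-I)u$, whose norm is at most $2^{O(L)}\|E\|$.

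Rounding $\psi$, $\eta/\zeta$ and the stored data adds at most $2^{O(L)-CL}$ to each error. The pending terms are added to $G_0$ exactly, by a product of matrices with $O(L)$-bit entries. Changes of level scale the first two errors, but over any interval the combined factor is a squared ratio of two values of $t$, and so is $2^{O(L)}$. The center is recomputed at those times. Since a run has $2^{O(L)}$ updates, all errors remain below $2^{O(L)-CL}$. The square root in step 5 takes $O(\log L)$ operations to this accuracy.

Hence, for large $C$, the threshold tests in steps 1, 3, 4 and 6 are correct to within one percent of their thresholds. The proofs of Lemmas 5 and 6 allow that margin. The total effect of rounding on $\Psi$ is less than 1, and the constants in (6.2) and Lemma 8 have room for it.

Finally, validity is exact. Constraints are tested exactly at $\tilde x$, and cuts pass through $\tilde x$, so every cut holds on $P$. Also $U\ge\mathrm{OPT}$, because step 2 uses 1 where (4.3) has $1/(2\rho)$. This completes the induction, and Lemmas 1 and 2 hold at a precision of $O(L)$ bits.

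### 8.2. The bit cost of a scan

Each operation costs $\tilde O(L)$ bit operations, but a scan can be done more cheaply. The next lemma adapts Nisan's protocol for threshold gates [16]. Bit operations are counted on a random access machine.

**Lemma 9.** *Let $X$ be an integer vector with $O(n)$ entries of $O(L)$ bits. Consider $m$ integer vectors $a$ with $O(N)$ nonzeros in all, each of at most $\ell=O(L)$ bits. The signs of all the numbers $a^{\mathrm T}X$ can be found in $\tilde O(N\ell+nL)$ bit operations, with error probability at most $(mnL)^{-10}$.*

**Proof.** Let $\|X\|_\infty<2^K$, and let $X^{(j)}=\lfloor2^{-j}X\rfloor$ entrywise. Choose a random prime of $O(\log(mnL))$ bits. Tabulate all the $X^{(j)}$ modulo this prime, in $\tilde O(nL)$ bit operations.

Fix $a$, and put $B=\|a\|_1$ and $\nu_j=a^{\mathrm T}X^{(j)}$. Then

$$|\nu_K|\le B,\qquad|\nu_j-2\nu_{j+1}|\le B,\qquad|\nu_j-2^{-j}\nu_0|\le B.$$

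Let $\hat\nu_j$ be the residue of $\nu_j$ of least absolute value modulo the first power of two above $6B$. It depends on only $O(\log(2B))$ consecutive bits of each relevant entry of $X$.

Call $j$ *small* if $|\nu_j|\le B$. This holds exactly when $|\hat\nu_j|\le B$ and $\nu_j=\hat\nu_j$. We test the equality modulo the prime. A nonzero difference has $O(L)$ prime factors, and there are $O(mL)$ differences. So all tests are correct with the stated probability.

If $0$ is small, then $\nu_0=\hat\nu_0$. Otherwise bisection finds $j$ such that $j+1$ is small and $j$ is not. Then $B<|\nu_j|\le3B$. Hence $\hat\nu_j=\nu_j$, and this number has the sign of $\nu_0$. Each vector $a$ needs $O(\log L)$ tests. □

**Theorem 3.** *If the entries of $A$, $b$ and $c$ are integers of at most $\ell$ bits, the linear program can be solved exactly in an expected $\tilde O(nN\ell+(n^{2+\mu}+kn^2)L^2)$ bit operations.*

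**Proof.** By Hadamard's inequality we may assume $L=\tilde O(n\ell)$. In each scan, including its rounding procedure, check the bounds on the variables directly and the other rows by Lemma 9. The chance of any error during a run is below $0.1$.

Before returning a point, check its feasibility exactly, and abandon the run if the check fails. This happens once per run and costs $\tilde O(NL)=\tilde O(nN\ell)$ bit operations. The multiplicities have $O(\log m)$ bits, and every other operation costs $\tilde O(L)$. □

## 9. Finding an optimal vertex

We return to the format of Section 3. The rounding procedure receives $x$ and a number $U\ge\mathrm{OPT}$. It replaces each coordinate of $x$ by the nearest fraction with denominator at most $2^L$, using continued fractions [20]. It returns the resulting point $\hat x$ if

- the coordinates of $\hat x$ have a common denominator at most $2^L$,
- $A\hat x\ge b$, and
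- $U-c^{\mathrm T}\hat x<2^{-2L}$.

This takes $O(N+nL)$ operations on numbers of $O(L)$ bits.

**Lemma 10.** *(i) Any point returned is optimal.*

*(ii) Under (F3), there is a set $W$ of at most $2n$ rows such that every $x$ satisfying these rows has $c^{\mathrm T}x\le\mathrm{OPT}$. If such an $x$ also has $c^{\mathrm T}x\ge U-2^{-4L}$, the procedure returns $x^*$.*

**Proof.** (i) Both $\mathrm{OPT}$ and $c^{\mathrm T}\hat x$ have denominators at most $2^L$. They differ by less than $2^{-2L}$, so they are equal.

(ii) Since $x^*$ is the unique optimum, no nonzero vector has a nonnegative inner product with $c$ and with all rows tight at $x^*$. So these vectors positively span $\mathbb R^n$. By Steinitz's theorem (see [6]), at most $2n$ of them already do so. Let $W$ consist of the rows among these.

Then $A_Wz\ge0$ and $c^{\mathrm T}z\ge0$ together force $z=0$. Taking $z=x-x^*$ gives the first claim. It also follows that

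$$\{z:A_Wz\ge0,\ c^{\mathrm T}z\ge-1\}$$

is a polytope. By Cramer's rule and (F2), it lies in the cube $\|z\|_\infty\le2^L$.

Under the further hypothesis, $2^{4L}(x-x^*)$ belongs to this polytope, so $\|x-x^*\|_\infty\le2^{-3L}$. Distinct fractions with denominators at most $2^L$ are at least $2^{-2L}$ apart. Hence $\hat x=x^*$. This vertex has a common denominator at most $2^L$, and $U-\mathrm{OPT}\le2^{-4L}$, so it passes all three checks. □
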